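# Sampling Noise Sets the Temperature of Tied State-Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with tied embeddings can predict from a state that it has met only as a label. This transfer has been proved for exact transition probabilities, a constant fraction of observed states, and learned embeddings that are assumed to be bounded. We determine what the model learns from $n$ sampled transitions that start in only $N\ll V$ of the $V$ states. Suppose that $V\ll n\ll V\min\{N,V/N\}^2$, with polynomial gaps, and that the embedding dimension exceeds $N$. For weight decay $\lambda$, let $\beta=1/(\lambda\sqrt{nV})$. For fixed $\beta<2$, every second-order stationary point fits the observed states, while its logits on the unseen states converge in mean square to $\beta$ times the true logits. The calibrated weight decay is therefore $1/\sqrt{nV}$, with constant one for every ground truth. With this value and a cap on the logits at prediction time, $V^{1+\epsilon}$ samples give relative prediction gain tending to one on the unseen states. The same weight decay on noiseless data gives gain tending to zero. The noise also makes squared embedding norms grow as frequency times $\log V$. As a result, there are rank-one ground truths with $N=\sqrt V$ for which the uncapped model needs $V^{2-o(1)}$ samples, however the weight decay is tuned.

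## 1 Introduction

Language models often use one vector as both the input and the output embedding of a token (Press and Wolf, 2017; Inan et al., 2017). Choi, Wang and Huang (2026) analyzed this design for state-transition models, which predict the next token from the current one. They proved that tying transfers information to states that never occur as inputs. Their theorem uses the population loss on $N=\Theta(V)$ of the $V$ states, and it assumes a bound on the learned embeddings.

When $N\ll V$, transfer meets a new obstacle. Divide the observed embeddings by $\sqrt\gamma$ and multiply the unseen ones by $\sqrt\gamma$. This leaves all but a fraction $N/V$ of the training logits unchanged, and it multiplies almost every test logit by $\gamma$. The training loss thus says very little about the inverse temperature $\gamma$ of the transferred predictions. This leads to our question:

> *When few states are observed, what determines the temperature at which a tied model predicts from the others?*

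We find that it is the ratio of the sampling noise to the weight decay. Our contributions are the following.

- **An exact temperature law.** For $\lambda=1/(\beta\sqrt{nV})$ with $\beta<2$, we find the limit of the learned Gram matrix for all polynomial scalings of $N$ and $n$, apart from two boundary lines. There are three phases, with $\gamma=\beta$, $\gamma=0$ and $\gamma=1$. We assume nothing about the learned embeddings.
- **Norm growth and a lower bound for every weight decay.** In the first phase, we identify the squared embedding norms up to a bounded average error. They are of order $\log V$, so frequent unseen states give very large logits to themselves. We deduce a lower bound on the sample size that reaches $V^{2-o(1)}$.
- **Proof technique.** We expand the objective as a constant plus nonnegative terms and construct a comparator at which these terms nearly vanish. The expansion shows that the self-transition probabilities act as a second weight decay, which adjusts itself to the noise level.

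## 2 Related Work

**Weight tying and transfer.** The model, the gain and the transfer problem are those of Choi et al. (2026). They treat sampled transitions experimentally, at $N=3V/4$. Their regime is the boundary of our phase $\gamma=1$, where transitions between observed states fix the scale. Lopardo et al. (2026) find empirically that tied embeddings are shaped mainly by their output role. Arora et al. (2016) relate squared norm to log-frequency in a generative model of text. Our norm law is linear in frequency and comes from fitting noise.

**Low-rank estimation with missing blocks.** Weight decay on the factors is trace-norm regularization (Srebro et al., 2005). The closest precedent for our lower bound is due to Salakhutdinov and Srebro (2010). They argue that under nonuniform sampling the trace norm can need $V^{4/3}$ samples at every regularization level. Their example has two blocks that call for different penalties. Our obstruction comes from the diagonal of a tied softmax, and its exponent reaches $2$. Cai et al. (2016) recover a missing block from observed rows and columns with a dedicated Schur-complement estimator.

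**Landscapes and induced regularization.** Lemma 3.2 is the rank-deficiency argument of Burer and Monteiro (2005) and Journée et al. (2010). The idea that many weak directions can act as a regularizer is familiar from benign overfitting (Bartlett et al., 2020).

| Work | Tied softmax | Sampled data | Result |
|---|---|---|---|
| Salakhutdinov and Srebro | No | Yes | $V^{4/3}$ obstruction |
| Choi et al. | Yes | Experiments | Conditional transfer, $N=\Theta(V)$ |
| **This work** | Yes | Yes | Limit law and $V^{2-o(1)}$ lower bound, $N\ll V$ |

## 3 Problem Setup

The tied model has embeddings $X\in\mathbb R^{V\times d}$ with rows $x_i$. It predicts $P=\operatorname{softmax}(K)$ row by row, where $K=XX^\top$. The observed states are $S=\{1,\dots,N\}$ and the unseen states are $U=[V]\setminus S$. The true transition table is $Q$, and $|\cdot|$ denotes the Euclidean norm.

**Definition 3.1 (Relative prediction gain; Choi et al., 2026).** For $J\subseteq[V]$,
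$$g_J(X)=1-\frac{\sum_{i\in J}\mathrm{KL}(Q_i\|P_i)}{\sum_{i\in J}\mathrm{KL}(Q_i\|\mathrm{uniform})}.$$

**Ground-truth class.** Fix a distribution $\mathcal Y$ on $\{y\in\mathbb R^r:|y|^2\le B\}$ with mean zero and nonsingular covariance. Draw the rows $y_1,\dots,y_V$ of $Y$ independently from $\mathcal Y$, and set $K^\star=YY^\top$ and $Q=\operatorname{softmax}(K^\star)$. The truth is thus representable, and the observed states are typical of the rest.

For independent $y,y'\sim\mathcal Y$, let $\Psi(y)=\log\mathbb E_{y'}e^{y^\top y'}$ and define
$$\omega(y')=\mathbb E_y\,e^{y^\top y'-\Psi(y)},\qquad 
\Gamma(\gamma)=\frac{\mathbb E[\gamma\, y^\top\nabla\Psi(y)-\Psi(\gamma y)]}{\mathbb E[y^\top\nabla\Psi(y)-\Psi(y)]}.$$
Here $\omega(y_j)$ is the relative frequency of $j$ as a next state. It has mean one, and $\omega_{\max}$ denotes its maximum on the support of $\mathcal Y$. By the law of large numbers, $\Gamma(\gamma)$ is the limiting gain of the logits $\gamma K^\star$. It is strictly concave, with $\Gamma(0)=0$ and maximum $\Gamma(1)=1$.

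**Training objective.** Fix $\nu\in(0,1)$ and $\alpha>0$, and let
$$N=\lfloor V^\nu\rfloor,\qquad n=V^{1+2\alpha},\qquad d>N,\qquad V\to\infty .$$
We draw a Poisson$(n)$ number of transitions, each from a uniformly chosen state of $S$. Given $Y$, the counts $n_{ij}$ are then independent Poisson variables with means $nQ_{ij}/N$. For $\lambda>0$, the objective is
$$\widehat{\mathcal F}_\lambda(X)=-\frac1n\sum_{i\in S}\sum_{j=1}^V n_{ij}\log P_{ij}+\frac\lambda2\|X\|_{\mathrm F}^2,\qquad\text{and we write}\quad \beta=\frac1{\lambda\sqrt{nV}}.$$
A *trained model* is any point with zero gradient and positive semidefinite Hessian. Such points exist because the objective is coercive.

**Lemma 3.2.** *A trained model minimizes $\widehat{\mathcal F}_\lambda$ over embeddings of every dimension.*

We also consider the *capped* predictor $\operatorname{softmax}(\min\{K,B'\})$, where the minimum is entrywise and $B'\ge2B$ is any constant. Its gain is $g^{\rm cap}_J$. The cap is applied only after training.

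**Technical challenges.** The training loss barely constrains the scale that we want to find, so a small excess loss is not enough. Moreover, almost all of the squared norm of a trained model can lie in directions that fit noise. The effect of the signal on the objective is smaller by a factor of $\log V$ and has to be isolated exactly.

## 4 The Temperature on Unseen States

**Theorem 4.1 (Temperature law).** *Fix $\beta\in(0,2)$ and suppose $\alpha\notin\{\nu,1-\nu\}$. Let*
$$\gamma=\begin{cases}\beta,&\alpha<\min\{\nu,1-\nu\},\\ 0,&\nu<\alpha<1-\nu,\\ 1,&\alpha>1-\nu.\end{cases}$$
*With probability tending to one, every trained model satisfies*
$$g_S(X)=1-o(1),\qquad \frac1{V^2}\|XX^\top-\gamma YY^\top\|_{\mathrm F}^2=o(1),$$
$$g_U^{\rm cap}(X)=\Gamma(\gamma)+o(1),\qquad g_U(X)\le\Gamma(\gamma)+o(1).$$
*If $\alpha<1-\nu$ and the counts are replaced by their means, the same conclusions hold with $\gamma=0$.*

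In the first phase, the capped gain tends to one exactly when $\beta=1$. The choice $\lambda=1/\sqrt{nV}$ involves neither $N$ nor the ground truth, and it works for arbitrarily small $\alpha>0$. This sample size is nearly the least possible, since most unseen states are absent from the data when $n=o(V)$. The last assertion shows that the noise is responsible: at the same weight decay, population training gives gain zero in the limit.

### 4.1 Proof Overview

**Step 1: Localize the trained model.** The model can hide large self-logits by shifting all embeddings in a common direction. For $\beta<2$, this shift costs more weight decay than it gains. This bounds the norms and the excess loss.

**Step 2: Let the self-transitions absorb the noise.** Consider the first phase. If an observed state has a private embedding direction, the unseen embeddings can use it to fit the noise in that state's row. This lowers the objective at rate $\pi=1/(2\lambda n)$ per unit of mean squared norm on $S$. The norms grow until the self-transition probabilities reach $\pi$.

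A signal at scale $\gamma$ uses $\kappa/\gamma$ of this squared norm, where $\kappa=\mathbb E|y|^2$, and it also pays weight decay on $U$. Its total cost is
$$\frac{\pi\kappa}{\gamma}+\frac{\lambda V\gamma\kappa}{2}=\frac{\lambda V\kappa}{2}\Bigl(\frac{\beta^2}\gamma+\gamma\Bigr),$$
which is minimized at $\gamma=\beta$.

**Step 3: Recover the Gram matrix.** We show that the noise component is spread over many directions. It therefore contributes almost nothing to a typical logit. Appendix B contains the full argument.

## 5 Embedding Norms and the Cost of Uncapped Transfer

Throughout this section, $\alpha<\min\{\nu,1-\nu\}$. The noise component disappears from typical entries of $K$, but it dominates the diagonal.

**Theorem 5.1 (Norm law).** *Fix $\beta\in(0,2)$. There is a constant $C$ such that, with probability tending to one, every trained model satisfies*
$$\frac1V\sum_{j=1}^V\Bigl||x_j|^2-\beta^2(1-\alpha)\,\omega(y_j)\log V\Bigr|\le C.$$

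The bounded-embedding condition of Choi et al. therefore fails in this regime. A self-logit well above $\log V$ outweighs all the typical logits of its row together. The most frequent states reach this level at
$$\beta_c=\bigl((1-\alpha)\,\omega_{\max}\bigr)^{-1/2}<\sqrt2 .$$

**Theorem 5.2 (A bound for every weight decay).** *Fix $\epsilon\in(0,1/2)$. There is $c>0$ such that, with probability tending to one, the following hold for all $\lambda>0$ and all trained models.*

1. *If $\beta\le\beta_c+\epsilon$, then $g_U(X)\le\Gamma(\beta)+o(1)$.*
2. *If $\beta\ge\beta_c+\epsilon$, then $g_U(X)\le-c\log V$.*

*Hence $\sup_\lambda g_U\le\Gamma(\min\{1,\beta_c\})+o(1)$.*

The limit in this bound is below one when $\alpha<1-1/\omega_{\max}$. So, even with oracle tuning, uncapped gain tending to one requires
$$n\ge V^{\,1+2\min\{\nu,\ 1-\nu,\ 1-1/\omega_{\max}\}}.$$

### 5.1 Proof Overview

**Step 1: Compute the diagonal.** Observed embeddings have squared norm about $\log(\pi V)\approx(1-\alpha)\log V$. An unseen embedding is a combination of them with noise coefficients of total variance $\beta^2\omega(y_j)$.

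**Step 2: Convert large norms into loss.** The loss of a row grows linearly once its centered self-logit exceeds $\log V$. This settles every $\beta$ up to a constant just below $2$.

**Step 3: Exclude small weight decay.** For larger $\beta$, suppose that the unseen embeddings have small variance. A rescaling argument shows that the observed self-transition probabilities are then small. One can therefore lower the objective by fitting more noise, which contradicts optimality. Appendix C gives the details.

## 6 A Rank-One Example

Let $y$ have a uniform sign, with $|y|=a>1$ with probability $\delta$ and $|y|=1$ otherwise. As $\delta\to0$,
$$\omega_{\max}\to\frac{\cosh a}{\cosh1},\qquad \Gamma(\gamma)\to\frac{\gamma\tanh1-\log\cosh\gamma}{\tanh1-\log\cosh1}.$$
Take $\nu=1/2$, $a=5$ and a small fixed $\delta$. Then $\beta_c<0.21$ and $\Gamma(\beta_c)<1/2$ for every $\alpha<1/2$. With $V^{1.01}$ samples and $\beta=1$, the capped gain tends to one. With $V^{1.99}$ samples, the uncapped gain stays below $1/2$ for every weight decay. Increasing $a$ and decreasing $\delta$ replaces $1/2$ by any positive constant. These statements are asymptotic, and the loss caused by the self-logits grows only logarithmically in $V$.

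## 7 Conclusion

We determined what a tied model predicts on unseen states when few states are observed. In the first phase, sampling noise fixes the temperature and makes $1/\sqrt{nV}$ the calibrated weight decay. The same noise inflates the self-logits, which can make uncapped transfer nearly quadratically expensive. We have not proved a matching lower bound on the uncapped gain for $\beta<\beta_c$, which would need control of atypical individual logits. We also leave open the number of gradient steps needed to reach a trained model.

## Proof organization

Appendix A fixes notation and states two lemmas about the noise. Appendices B and C prove the theorems deterministically on the event of Lemma A.1. Appendix D proves Lemmas 3.2, A.1 and A.2.

## A Setup for the Proofs

**Notation.** Let $\rho=N/V$, $\sigma=\sqrt{V/n}=V^{-\alpha}$ and $\mu=\lambda V$, so that $\beta=\sigma/\mu$. We write $\operatorname{av}$ for a uniform average. Unless indicated otherwise, $i$ ranges over $S$ and $j$ over $[V]$.

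Norms and inner products over states use averages. Thus $\|X\|^2=\operatorname{av}_j|x_j|^2$ and $\|X_S\|^2=\operatorname{av}_i|x_i|^2$. For a scalar array, $\|A\|_1=\operatorname{av}|A|$ and $\|A\|_2^2=\operatorname{av}A^2$. In particular $\|XZ^\top\|_2\le\|X\|\|Z\|$.

A quantity is *tame* if its size is at most $V^{o(1)}$, and *negligible* if it is $O(V^{-c})$ for a constant $c>0$. We write $\approx$ for equality up to a negligible error. A tame multiple of a negligible quantity is negligible. The constants $c,C$ do not depend on $V$, $d$ or $\lambda$.

Rotate $\mathcal Y$ so that its covariance is $\operatorname{diag}(\kappa_1,\dots,\kappa_r)$. Set $f_0=\mathbf 1$ and $f_a(j)=y_{ja}/\sqrt{\kappa_a}$. Then $K^\star=\sum_{a\ge1}\kappa_af_af_a^\top$ and $\kappa=\sum_a\kappa_a$.

**The objective.** Define
$$q=VQ,\qquad p=VP,\qquad \hat q_{ij}=N\sigma^2n_{ij},\qquad \xi=\hat q-q,\qquad \Delta=\log(p/q).$$
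All $q_{ij}$ lie in $[e^{-2B},e^{2B}]$. Let $\psi_i=\log\operatorname{av}_je^{K_{ij}}$, define $\psi_i^\star$ in the same way from $K^\star$, and let $\phi(z)=e^z-1-z$. Then
$$K_{ij}=K^\star_{ij}+\psi_i-\psi^\star_i+\Delta_{ij},\qquad |z|\le C\bigl(\phi(z)+\sqrt{\phi(z)}\bigr).\tag{1}$$
The excess loss of any row is $\mathcal E_i=\mathrm{KL}(Q_i\|P_i)=\operatorname{av}_jq_{ij}\phi(\Delta_{ij})$. We put $\mathcal E=\operatorname{av}_{i\in S}\mathcal E_i$.

Up to additive constants, the training loss is $L(X)=-\operatorname{av}\hat q\log p$, and the objective is
$$F(X)=\mathcal E-\operatorname{av}\xi\log p+\frac\mu2\|X\|^2.\tag{2}$$
The normalized noise operator is $(Hf)_j=\sigma^{-1}\operatorname{av}_i\xi_{ij}f_i$. It acts on matrices column by column, and $H^*$ is its adjoint.

**Lemma A.1 (Noise).** *With probability tending to one, the following hold.*

(a) *The Gram matrices of $f_0,\dots,f_r$ on $S$ and on $[V]$ are $\approx I$, and $\max_j|\operatorname{av}_iq_{ij}-\omega(y_j)|\approx0$. The average divergence of $Q_i$ from uniform, over $S$ or over $U$, lies in $[c,C]$. The gain of $\gamma K^\star$ on $U$ is $\Gamma(\gamma)+o(1)$, uniformly for $\gamma\in[0,2]$.*

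(b) *$H^*H\approx I$ in operator norm, and $\operatorname{av}_{j\in S}(Hf)_j^2\le V^{o(1)}\|f\|^2$ for all $f$.*

(c) *The entries of $H^*f_a$ are uniformly negligible. The entries of $Hf_a$, the averages $\sigma^{-1}\operatorname{av}_{j\in J}\xi_{ij}$ for $J\in\{S,U,[V]\}$, and the ratios $\xi_{ij}/(\sqrt N\sigma+N\sigma^2)$ are uniformly tame.*

(d) *$\|f\|\le C(\|Hf\|_1+\sigma\max_i|f_i|)$ for all $f$.*

(e) *For every matrix $Z$ with rows $z_i$, $i\in S$,*
$$\operatorname{av}_j\bigl||(HZ)_j|^2-\operatorname{av}_iq_{ij}|z_i|^2\bigr|\le C\|ZZ^\top\|_2+V^{-c}\max_i|z_i|^2 .$$

We work on this event from now on. Applying (b) to the coordinate vectors $e_i$ gives, uniformly in $i$,
$$\operatorname{av}_{j\in U}\xi_{ij}^2/(N\sigma^2)\approx1.\tag{3}$$

For $J\in\{S,U,[V]\}$, let $\bar x_J=\operatorname{av}_{j\in J}x_j$ and $v_J=\operatorname{av}_{j\in J}|x_j-\bar x_J|^2$. On $S\times J$, define
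$$\Lambda^J_{ij}=\log\operatorname{av}_{k\in J}e^{K_{ik}}-K_{ij},\qquad m_J=\operatorname{av}\Lambda^J\ge0 .$$

**Lemma A.2 (Loss on a block).** *For every $X$, with averages over $S\times J$,*
$$\operatorname{av}q\Lambda^J\ge c\,m_J-C,\qquad |\operatorname{av}\xi\Lambda^J|\le\sigma V^{o(1)}(1+m_J)+\sigma\eta_J\sqrt{v_Sv_J},$$
*where each $\eta_J$ is tame and $\eta_{[V]}\approx1$. If $J\supseteq S$, then also $\operatorname{av}_ix_i^\top(x_i-\bar x_J)\le\log V+m_J$.*

## B Proof of Theorem 4.1

Fix $\beta_1<2$ and let $\beta_0=(\log V)^{-2/3}$. For use in Appendix C, all estimates in this appendix are uniform over $\beta\in[\beta_0,\beta_1]$.

### B.1 Step 1: Localize the Trained Model

**Lemma B.1.** *At a trained model, $\mathcal E/\mu$, $\|X\|$ and $\|X_S\|$ are tame. In particular $g_S(X)=1-o(1)$.*

*Proof.* Apply Lemma A.2 with $J=[V]$, and omit this subscript. Here $\Lambda=-\log p$ and $\operatorname{av}q\Lambda\le\mathcal E$, so $m\le C(1+\mathcal E)$. Let $T$ denote quantities bounded by $V^{o(1)}(1+\mathcal E)$. The last inequality of the lemma reads
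$$v_S+|\bar x_S-\bar x/2|^2\le|\bar x|^2/4+T.\tag{4}$$
Hence $\sqrt{v_Sv}\le v_S+v/4\le\|X\|^2/4+T$, and (2) gives
$$F(X)\ge\mathcal E-\sigma T+\frac\mu2\Bigl(1-\frac{\beta\eta}2\Bigr)\|X\|^2 .$$
Lemmas 3.2 and A.2 give $F(X)\le F(Y)\le\mu V^{o(1)}$. Since $\sigma\le2\mu$, $\sigma V^{o(1)}\to0$ and $\beta\le\beta_1<2$, both $\mathcal E/\mu$ and $\|X\|$ are tame. Then (4) bounds $\|X_S\|$. ∎

Call $X$ *admissible* if $\mathcal E\approx0$ and both $\|X\|$ and $\|X_S\|$ are tame. For $0\le a\le r$, define
$$s_a=\operatorname{av}_if_a(i)x_i,\qquad u_a=\operatorname{av}_jf_a(j)x_j,\qquad t_a=\operatorname{av}_j(Hf_a)_j\,x_j .$$
For admissible $X$, (1) gives $\|\Delta\|_1\approx0$ on $S\times[V]$. Averaging (1) over $j$ yields
$$\psi_i-\psi_i^\star\approx x_i^\top u_0\quad\text{in }L^1(S).\tag{5}$$
Next, average (1) against $f_a(i)f_b(j)$ with $b\ge1$, and against $f_a(i)(Hf_a)_j$. These test functions have tame entries, and their second factors have negligible mean. Also $\langle Hf_a,f_b\rangle\approx0$. Therefore
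$$s_a^\top u_b\approx\kappa_b\mathbf 1_{a=b}\quad(b\ge1),\qquad s_a^\top t_a\approx0.\tag{6}$$
If $\alpha>1-\nu$ and $X$ is trained, then $\mathcal E/\rho\approx0$, so $\|\Delta\|_1\approx0$ on $S\times S$ as well. The same test on that block gives
$$|s_a|^2\approx\kappa_a\qquad(a\ge1).\tag{7}$$

### B.2 Step 2: Let the Self-Transitions Absorb the Noise

In Steps 2 and 3 we assume $\alpha<\nu$, so that $\gamma\in\{\beta,1\}$. Set
$$\pi=\mu\beta^2/2,\qquad \ell_i=\log(1+\pi/Q_{ii})=(1-\alpha)\log V+\log\beta+O(1),$$
and define $R=X-\beta HX_S$ and
$$D=\frac1{NV}\sum_{i\in S}\sum_{j\ne i}q_{ij}\phi(\Delta_{ij})+\operatorname{av}_i(Q_{ii}+\pi)\,\phi(\Delta_{ii}-\ell_i)\ \ge0 .$$

**Lemma B.2 (Expansion).** *There is a number $c_*$, independent of $X$, such that every admissible $X$ satisfies*
$$F(X)/\mu\approx c_*+D/\mu+\tfrac12\|R\|^2-\tfrac12\beta^2s_0^\top u_0 .$$

*Proof.* We have $-\operatorname{av}\xi\log p=\sigma\langle H^*\mathbf 1,\psi\rangle-\sigma\langle HX_S,X\rangle$. After division by $\mu$, the first term is negligible by Lemma A.1(c) and (5). Completing the square in (2) and using Lemma A.1(b), we get
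$$F/\mu\approx\mathcal E/\mu+\tfrac12\|R\|^2-\tfrac12\beta^2\|X_S\|^2 .$$
The diagonal of (1), together with (5), gives $\|X_S\|^2\approx\|Y_S\|^2+s_0^\top u_0+\operatorname{av}_i\Delta_{ii}$. Finally, $Q_{ii}\phi(z)-\pi z$ and $(Q_{ii}+\pi)\phi(z-\ell_i)$ differ by a quantity independent of $z$. ∎

**Lemma B.3 (Comparator).** *Some $X^\circ$ satisfies $F(X^\circ)/\mu\approx c_*+\frac12(\gamma+\beta^2/\gamma)\kappa$.*

*Proof.* Let $w_i^2=\ell_i+(1-1/\gamma)|y_i|^2$, which is positive for large $V$, and let $W=\operatorname{diag}(w_i)$. Define
$$x_i^\circ=(y_i/\sqrt\gamma,\ w_ie_i)\quad(i\in S),\qquad x_j^\circ=(\sqrt\gamma\,y_j,\ \beta(HW)_j)\quad(j\in U).$$
On an observed row $i$, the logit error $\delta=X^\circ X^{\circ\top}-K^\star$ has three parts.

- On the diagonal, $\delta_{ii}=\ell_i$, so $Q_{ii}(e^{\delta_{ii}}-1)=\pi\le\sigma$.
- For $j\in S\setminus\{i\}$, $\delta_{ij}=(1/\gamma-1)K^\star_{ij}$. This vanishes if $\gamma=1$. Otherwise $e^{|\delta_{ij}|}$ is tame, and $\rho/\sigma\approx0$ because $\alpha<1-\nu$.
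- For $j\in U$, $\delta_{ij}=\beta w_i^2\xi_{ij}/(\sigma N)$. These entries are negligible by Lemma A.1(c). Their mean square is at most $V^{o(1)}/N$ by (3).

It follows that $\Delta_{ij}=\delta_{ij}-c_i$, where $c_i=\log\sum_jQ_{ij}e^{\delta_{ij}}$ satisfies $|c_i|\le V^{o(1)}(N^{-1/2}+\sigma)$. Since $\phi(z-z')\le C(\phi(z)+z'^2)$ for $|z'|\le1$,
$$D\le V^{o(1)}\bigl(N^{-1}+\sigma^2+\rho\,\mathbf 1_{\gamma\ne1}\bigr).$$
As $\alpha<\nu$, this gives $D/\mu\approx0$. Also $\mathcal E\le D+C\pi$ and the norms are tame, so $X^\circ$ is admissible. Moreover $s_0\approx0$.

On $U$, the matrix $R$ equals $(\sqrt\gamma\,Y-\beta HY_S/\sqrt\gamma,\ 0)$. Rows in $S$ contribute at most $\rho V^{o(1)}$ to the squared norm of either matrix, by Lemma A.1(b). Lemma A.1(a)–(c) now gives $\|R\|^2\approx(\gamma+\beta^2/\gamma)\kappa$. Apply Lemma B.2. ∎

Now let $X$ be trained. The $2r+2$ vectors $f_a$ and $Hf_a$ have Gram matrix $\approx I$. The coefficients of $R$ along them are $\approx u_a$ and $\approx t_a-\beta s_a$, respectively. Put
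$$R_\perp=R-\sum_{a=0}^r\bigl(f_au_a^\top+Hf_a(t_a-\beta s_a)^\top\bigr).$$
By (6),
$$\|R\|^2\approx\|R_\perp\|^2+\sum_{a=0}^r\bigl(|t_a|^2+|u_a|^2+\beta^2|s_a|^2\bigr).$$
For $a\ge1$, we use (6), and also (7) when $\alpha>1-\nu$, to obtain
$$|u_a|^2+\beta^2|s_a|^2\approx|u_a-\gamma s_a|^2+(\gamma+\beta^2/\gamma)\kappa_a .$$
For $a=0$,
$$|u_0|^2+\beta^2|s_0|^2-\beta^2s_0^\top u_0\ge(1-\beta/2)\bigl(|u_0|^2+\beta^2|s_0|^2\bigr).$$
Thus $F(X)/\mu$ equals $F(X^\circ)/\mu$ plus a sum of nonnegative terms, up to a negligible error. By Lemma 3.2, each of these terms is negligible:
$$D/\mu\approx0,\quad \|R_\perp\|\approx0,\quad u_0\approx s_0\approx0,\quad t_a\approx0\ \ (a\ge0),\quad u_a\approx\gamma s_a\ \ (a\ge1).\tag{8}$$

### B.3 Step 3: Recover the Gram Matrix

Since $D/\pi\approx0$, equations (1), (5) and (8) give
$$|x_i|^2\approx|y_i|^2+\ell_i\ \text{ in }L^1(S),\qquad X_SX^\top\approx K^\star\ \text{ in }L^1(S\times[V]).\tag{9}$$
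In particular, the rows with $|x_i|^2>2\log V$ form a negligible fraction of $S$ and contribute negligibly to $\|X_S\|^2$. Let $Z$ be $X_S-\sum_{a\ge0}f_as_a^\top$ with these rows set to zero. Its rows are uniformly tame. Let $M=\sum_{a\ge1}f_au_a^\top$. By (6) and (8),
$$\|X-M-\beta HZ\|\approx0,\qquad MM^\top\approx\gamma K^\star\ \text{ entrywise}.\tag{10}$$

The map $g\mapsto g-\sum_af_a\langle f_a,g\rangle$ is bounded on $L^1(S)$. Applying it to every column in the second relation of (9) gives $\|ZX^\top\|_1\approx0$. Averaging against $f_a(j)$ gives $\|Zu_a\|_1\approx0$, and hence $\|ZM^\top\|_1\approx0$. By (10), $\|Z(HZ)^\top\|_1\approx0$.

Row $i$ of $Z(HZ)^\top$ is $H(Zz_i)$, and $Zz_i$ has tame entries. Lemma A.1(d) gives $\operatorname{av}_i\|Zz_i\|\approx0$, and therefore
$$\|ZZ^\top\|_2\approx0,\qquad \|Zw\|+\|HZw\|\le CV^{-c}|w|\quad\text{for all }w.\tag{11}$$
The second bound uses $\|Zw\|^2\le\|ZZ^\top\|_2\,|w|^2$. Combining (10) and (11) proves $\|K-\gamma K^\star\|_2\approx0$.

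### B.4 Dense Data and Prediction Gain

**The case $\alpha>\nu$.** Now $N\sigma\approx0$. By Lemma A.1(c), $\varepsilon=\log(\hat q/q)$ has entries of size at most $V^{o(1)}\sqrt N\sigma$. Over all logit arrays, $L$ is minimized at $K^\star+\varepsilon$. Since $\log z\le z-1$, its excess at $K^\star+\varepsilon+\delta$ is at most $\operatorname{av}\hat q\,\phi(\delta)$. For $\tau>0$, consider
$$x_i^\circ=(\sqrt\tau\,y_i,\ \sqrt{N\sigma}\,e_i)\quad(i\in S),\qquad x_j^\circ=(y_j/\sqrt\tau,\ \varepsilon_{:,j}/\sqrt{N\sigma})\quad(j\in U).$$
The second blocks have negligible norm. We have $\delta=0$ on $S\times U$, and $\delta=(\tau-1)K^\star+N\sigma I-\varepsilon$ on $S\times S$. By Lemma 3.2, a trained model satisfies
$$\|X\|^2\le\|X^\circ\|^2+\frac{C\rho}\mu\operatorname{av}_{S\times S}\phi(\delta).$$

If $\alpha<1-\nu$, take $\tau=\sqrt{\log V}$. The right side tends to zero, so $\|K\|_2\le\|X\|^2\to0$. For noiseless data, this argument applies for every $\alpha<1-\nu$ with the second blocks omitted. Lemma B.1 also remains valid, since then $\xi=0$.

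If $\alpha>1-\nu$, take $\tau=1$. The last term is at most $V^{o(1)}\rho N\sigma$, so the right side is $\approx\kappa$. With $M=\sum_{a\ge1}f_au_a^\top$, (6) and (7) give
$$\|X\|^2\approx\|X-M\|^2+\sum_{a\ge1}|u_a-s_a|^2+\kappa .$$
Hence $X\approx M$ and $u_a\approx s_a$, so $\|K-K^\star\|_2\approx0$.

**From logits to gain.** The cross-entropy of a row is convex in its logits, and its gradient at $\gamma K^\star$ has entries $O(1/V)$. So the average loss on $U$ of any logits $K'$ is at least that of $\gamma K^\star$ minus $C\|K'-\gamma K^\star\|_1$. If $K'\le B'$, the corresponding upper bound also holds, because $\exp$ is Lipschitz on $(-\infty,B']$. Capping does not increase the distance to $\gamma K^\star$, whose entries are at most $2B$. Lemma A.1(a) completes the proof. ∎

## C Proofs of Theorems 5.1 and 5.2

Here $\alpha<\min\{\nu,1-\nu\}\le1/2$. Thus $\rho/\sigma$ and $1/(N\sigma)$ are negligible.

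### C.1 Step 1: Compute the Diagonal

Let $\beta\in[\beta_0,\beta_1]$. By (11), the cross terms between $Z$ or $HZ$ and the vectors $s_a,u_a$ are negligible. By (6) and (8), $s_a^\top s_b\approx\kappa_a\mathbf 1_{a=b}/\beta$ for $a,b\ge1$. So (9) gives, in $L^1(S)$,
$$|z_i|^2\approx|x_i|^2-|y_i|^2/\beta\approx(1-\alpha)\log V+O(1/\beta).$$
Likewise, (10), (11) and Lemma A.1(e) give, in $L^1([V])$,
$$|x_j|^2\approx\beta|y_j|^2+\beta^2|(HZ)_j|^2\approx\beta|y_j|^2+\beta^2\operatorname{av}_iq_{ij}|z_i|^2 .$$
Using Lemma A.1(a), we conclude that
$$\operatorname{av}_j\bigl||x_j|^2-\beta^2(1-\alpha)\omega(y_j)\log V\bigr|\le C\beta.\tag{12}$$
This proves Theorem 5.1. Since $\operatorname{av}_j\omega(y_j)\approx1$, it also gives $\|X\|^2=\beta^2(1-\alpha)\log V+O(\beta)$.

### C.2 Step 2: Convert Large Norms into Loss

Choose $\beta_1\in(\beta_c+\epsilon,2)$ and $\zeta>0$ with $\beta_1^2(1-\alpha)>2+2\zeta$. This is possible because $\alpha<1/2$.

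Adding the optimality inequalities for two weight decays shows that $\|X\|$ is nondecreasing in $\beta$. For $\beta\le\beta_0$, (12) therefore gives $\|K\|_2\le\|X\|^2\le C(\log V)^{-1/3}$. Together with Appendix B, this shows $\|K-\beta K^\star\|_2=o(1)$ uniformly over $\beta\le\beta_1$. Assertion 1 follows as in Appendix B.4.

For $j\in U$, (1) gives
$$x_j^\top(x_j-\bar x_U)=\log p_{jj}-\operatorname{av}_{k\in U}\log p_{jk}\le\log V+C(1+\mathcal E_j).\tag{13}$$
Let $\beta\in[\beta_c+\epsilon,\beta_1]$. Then $\bar x_U\approx0$ by (8). Since $\omega$ is continuous, with probability tending to one a fixed positive fraction of $U$ satisfies $(\beta_c+\epsilon)^2(1-\alpha)\omega(y_j)\ge1+c$. We add this to our event. Averaging (13) over these states and using (12) gives $\operatorname{av}_{j\in U}\mathcal E_j\ge c\log V$. This is assertion 2 for $\beta\le\beta_1$.

### C.3 Step 3: Exclude Small Weight Decay

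Let $\beta\ge\beta_1$, so that $\mu\le\sigma$. If $v_U>(1+\zeta)\log V$, averaging (13) over $U$ proves assertion 2. Suppose instead that $v_U\le(1+\zeta)\log V$. Monotonicity and (12) at $\beta_1$ give $\|X\|^2>2v_U$. We derive a contradiction.

**Part 1: Rescale the embeddings.** For $\tau>0$, replace $x_i$ by $\sqrt\tau\,x_i$ on $S$, and replace $x_j$ by $\sqrt\tau\,\bar x_U+(x_j-\bar x_U)/\sqrt\tau$ on $U$. The squared norm becomes
$$\tau\bigl(\|X\|^2-(1-\rho)v_U\bigr)+(1-\rho)v_U/\tau,$$
which has positive derivative at $\tau=1$.

Up to row constants, the observed logits become $x_i^\top(x_j-\bar x_U)$ for $j\in U$ and $\tau x_i^\top(x_j-\bar x_U)$ for $j\in S$. The loss $h(\tau)$ of these logits is convex on $[0,\infty)$. Stationarity gives $h'(1)<0$, so $h(1)\le h(0)$.

Let $L_J=\operatorname{av}_{S\times J}\hat q\Lambda^J$, $\theta_i=\sum_{k\in S}P_{ik}$ and $\bar\theta=\operatorname{av}_i\theta_i$. We have
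$$-\log p_{ij}=\Lambda^U_{ij}+\log\frac{1-\rho}{1-\theta_i}\ \ (j\in U),\qquad -\log p_{ij}=\Lambda^S_{ij}+\log\frac\rho{\theta_i}\ \ (j\in S).$$
The row averages of $\hat q$ over $S$ and over $U$ lie in $[c,C]$. Hence
$$L(X)=h(1)\ge(1-\rho)L_U+\rho L_S+c\bar\theta-C\rho\log V.\tag{14}$$
At $\tau=0$, the log-partition function of row $i$ is $\log((1-\rho)e^{m_i}+\rho)\le m_i$, where $m_i=\operatorname{av}_{j\in U}\Lambda^U_{ij}\ge0$. Thus $h(0)\le(1-\rho)L_U+C\rho\,m_U$, and
$$L_S+c\bar\theta/\rho\le C(\log V+m_U).\tag{15}$$

**Part 2: Bound the fit on the observed rows.** Lemma A.2 gives $v_S\le\log V+m_S$, and then
$$L_S\ge c\,m_S-C\log V,\qquad L_U\ge c\,m_U-C-\sigma V^{o(1)}(1+m_S).$$
Comparison with $X=0$ gives $L(X)\le0$, so (14) implies $L_U\le C\rho\log V$. Therefore $m_U\le C+\sigma V^{o(1)}(1+m_S)$. Substituting into (15), we obtain
$$m_S+v_S+\bar\theta/\rho\le C\log V,\qquad m_U\le C .$$

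Comparison with $Y$ gives $L(X)\le L(Y)+\mu B/2\le(1-\rho)L_U(Y)+C\sigma$. By (14), $L_U(X)\le L_U(Y)+C\sigma$. Applying Lemma A.2 at both $X$ and $Y$,
$$\operatorname{av}_{S\times U}q\,\bigl(\Lambda^U(X)-\Lambda^U(Y)\bigr)\le\sigma V^{o(1)} .$$
Up to a factor $1+O(\rho)$, the average of row $i$ on the left is the KL divergence between $Q_i$ and $P_i$, both conditioned on $U$. Write $\bar\xi_i=\operatorname{av}_j\xi_{ij}$. Pinsker's inequality and the bounds on $\bar\theta$ and $\bar\xi_i$ give
$$\operatorname{av}_{S\times U}\bigl|(1+\bar\xi_i)p_{ij}-q_{ij}\bigr|\le\sqrt\sigma\,V^{o(1)}.\tag{16}$$

**Part 3: Fit more noise.** Append the coordinates $\sqrt t\,e_i$ to $x_i$ for $i\in S$, and $\sqrt t\,\xi_{:,j}/(\sigma N)$ to $x_j$ for $j\in U$. On the observed rows, this adds $t$ to $K_{ii}$ and $t\xi_{ij}/(\sigma N)$ to $K_{ij}$ for $j\in U$. By (3), the derivative of $F$ at $t=0$ is at most
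$$2\bar\theta+\frac{1-\rho}{\sigma N}\operatorname{av}_{S\times U}\Bigl[\bigl((1+\bar\xi_i)p_{ij}-q_{ij}\bigr)\xi_{ij}-\xi_{ij}^2\Bigr]+\frac\mu2(1+o(1)).$$
The first term is $O(\rho\log V)=o(\sigma)$. By (16) and Lemma A.1(c), the first part of the bracket contributes at most
$$\sigma V^{o(1)}\bigl((N\sigma)^{-1/2}+\sqrt\sigma\bigr)=o(\sigma).$$
By (3), the second part contributes $-\sigma(1+o(1))$. Since $\mu\le\sigma$, the derivative is negative. This contradicts Lemma 3.2 and proves assertion 2.

The bound on $\sup_\lambda g_U$ follows by letting $\epsilon\to0$, since $\Gamma$ increases on $[0,1]$ and is maximal at $1$. ∎

## D Auxiliary Results for the Main Proofs

### D.1 Proof of Lemma 3.2

The objective is a convex function of $K=XX^\top$. Let $G$ be its symmetric gradient in $K$. Stationarity means $GX=0$. Since $G_{UU}=\frac\lambda2I$, the rows of $X_U$ lie in the span of the rows of $X_S$. So $\operatorname{rank}X\le N<d$, and some unit vector $w$ has $Xw=0$.

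The second derivative along $zw^\top$ is $2z^\top Gz$, which gives $G\succeq0$. Together with $\operatorname{tr}(GK)=0$, this shows that $K$ is optimal among all positive semidefinite matrices. ∎

### D.2 Proof of Lemma A.1

**(a).** These statements concern averages of bounded functions of the independent vectors $y_j$. Hoeffding's inequality and a union bound give the Gram estimates and $\max_i|\psi_i^\star-\Psi(y_i)|\approx0$. A second application, conditional on $y_j$, gives the estimate for $\operatorname{av}_iq_{ij}$. The same argument gives the limits of the divergences and gains. The convergence is uniform in $\gamma$ because the gains are uniformly Lipschitz in $\gamma$.

For the remaining parts, condition on $Y$ and put $\chi=N\sigma^2\le N$. Then $\xi_{ij}=\chi(n_{ij}-\mathbb En_{ij})$ and $\mathbb En_{ij}=q_{ij}/\chi$.

**(c).** Consider a centered linear combination of independent Poisson variables with variance $v$ and coefficients bounded by $b$. By Bernstein's inequality, its size is at most $C(\sqrt{v\log V}+b\log V)$ with probability $1-V^{-3}$. Up to constants, $(v,b)$ is at most $(\rho,\rho\sigma)$ for entries of $H^*f_a$. It is at most $(1,\sigma)$ for entries of $Hf_a$ and for the normalized row averages, and $(\chi,\chi)$ for $\xi_{ij}$. Take a union bound.

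**(b).** Let $g_j=\xi_{:,j}/\sqrt{\chi V}$ and $A_j=g_jg_j^\top-\mathbb Eg_jg_j^\top$. Since $\operatorname{av}_jq_{ij}=1$, we have $H^*H-I=\sum_jA_j$. For independent centered symmetric $N\times N$ matrices, Tropp (2016) proves
$$\mathbb E\Bigl\|\sum A_j\Bigr\|_{\rm op}\le C\sqrt{\log N}\,\Bigl\|\sum\mathbb EA_j^2\Bigr\|_{\rm op}^{1/2}+C\log N\,\bigl(\mathbb E\max_j\|A_j\|_{\rm op}^2\bigr)^{1/2}.$$
Poisson moments satisfy $\mathbb E\xi_{ij}^{2k}\le C_k(\chi^k+\chi^{2k-1})$. The matrix $\mathbb E|g_j|^2g_jg_j^\top$ dominates $\mathbb EA_j^2$, and it is diagonal with entries at most $C\rho/V$.

Rosenthal's inequality for independent nonnegative variables states that $\mathbb E(\sum W_i)^k\le C_k[(\sum\mathbb EW_i)^k+\sum\mathbb EW_i^k]$. It gives $\mathbb E|g_j|^{2k}\le C_k\rho^k$ for every fixed $k$, so $\mathbb E\max_j|g_j|^4\le V^{o(1)}\rho^2$. Consequently,
$$\mathbb E\Bigl\|\sum_{j\in[V]}A_j\Bigr\|_{\rm op}\le V^{o(1)}\sqrt\rho,\qquad \mathbb E\Bigl\|\sum_{j\in S}g_jg_j^\top\Bigr\|_{\rm op}\le V^{o(1)}\rho .$$
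Markov's inequality proves both claims.

**(d) and (e).** For independent centered processes $T_j$ on a common index set, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup\bigl|\operatorname{av}_j(|T_j|-\mathbb E|T_j|)\bigr|\le8\,\mathbb E\sup|\operatorname{av}_jT_j|.\tag{17}$$

For (d), take $T_j=(Hf)_j$ with $\|f\|\le1$. The right side of (17) is $8\,\mathbb E\|H^*\mathbf 1\|\le8\sqrt\rho$. For fixed $f$, the variable $T_j$ has variance $v=\operatorname{av}_iq_{ij}f_i^2\ge c\|f\|^2$. Its fourth moment is at most $3v^2+\sigma^2v\max_if_i^2$. By Hölder's inequality,
$$\mathbb E|T_j|\ge v^{3/2}(\mathbb ET_j^4)^{-1/2}\ge\tfrac12\sqrt v-\sigma\max_i|f_i| .$$
Markov's inequality in (17) and homogeneity now give (d).

For (e), take $T_j=|(HZ)_j|^2-\operatorname{av}_iq_{ij}|z_i|^2$, indexed by $ZZ^\top$ with $\|Z\|\le1$. The right side of (17) is $8\,\mathbb E\|\sum_jA_j\|_{\rm op}$, which is negligible. For fixed $Z$,
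$$\mathbb ET_j^2=2\operatorname{av}_{i,i'}q_{ij}q_{i'j}(z_i^\top z_{i'})^2+\sigma^2\operatorname{av}_iq_{ij}|z_i|^4 .$$
Hence $\mathbb E|T_j|\le C(\|ZZ^\top\|_2+\sigma\max_i|z_i|^2)$. Markov's inequality and homogeneity give (e). ∎

### D.3 Proof of Lemma A.2

Since $\operatorname{av}_{j\in J}e^{-\Lambda^J_{ij}}=1$, the negative part of $\Lambda^J$ has average at most one. This proves the first inequality and gives $\|\Lambda^J\|_1\le m_J+2$. With $m_i=\operatorname{av}_{j\in J}\Lambda^J_{ij}$,
$$\Lambda^J_{ij}=m_i+\bigl(\operatorname{av}_{i'\in S}\Lambda^J_{i'j}-m_J\bigr)-(x_i-\bar x_S)^\top(x_j-\bar x_J).$$
The first term depends only on $i$ and the second only on $j$. Each has $L^1$ norm at most $2m_J+2$. The row and column averages of $\xi$ have size at most $\sigma V^{o(1)}$ by Lemma A.1(c), which bounds the contribution of these two terms.

By Cauchy–Schwarz, the third term contributes at most $\sigma\eta_J\sqrt{v_Sv_J}$, where $\eta_J$ is the norm of $H:L^2(S)\to L^2(J)$. Lemma A.1(b) gives the stated bounds on $\eta_J$.

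Finally, for $i\in S\subseteq J$ we have $\Lambda^J_{ii}\ge-\log V$. So $x_i^\top(x_i-\bar x_J)=m_i-\Lambda^J_{ii}\le m_i+\log V$, and averaging over $i$ completes the proof. ∎
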